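# On the number of variables needed in stochastic differential equation models of ion channel noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Channel noise in Hodgkin-Huxley neurons is usually described by Markov chains or by a twelve-variable system of stochastic differential equations (SDEs). Goldwyn, Imennov, Famulare and Shea-Brown showed that subunit SDEs are poor substitutes, and they called for an accurate model closer to the classical equations. Smaller models have since been proposed. To our knowledge, none has an error bound that holds when the voltage changes rapidly.

We study channels built from independent two-state subunits, in the Gaussian limit of many channels. Suppose that a channel has $k_i$ subunits of type $i=1,\dots,q$. We require a small-noise SDE to reproduce the variance of every linear statistic of the conductance to relative error $\varepsilon$, for all time-dependent transition rates. We prove that the necessary and sufficient number of variables is $\prod_i\min\{k_i,\log(1/\varepsilon)\}$, up to factors depending only on $q$. The lower bound uses protocols built from Cantor sets, and it shows that voltage clamp can greatly understate the number of variables required. We also give an explicit seven-variable Hodgkin-Huxley model. For every continuous stimulus that keeps the voltage above the potassium reversal potential, it reproduces the limiting jitter of stimulus-driven spikes to within 8%.

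## I. Introduction

The standard stochastic version of the Hodgkin-Huxley (HH) model [1] represents each ion channel by a Markov chain (MC). Fox and Lu [2] derived two SDE approximations to it. The *channel* SDE follows the occupancy of every channel state and has twelve variables. The *subunit* SDE adds noise to the gating equations and has four.

Goldwyn *et al.* [3] showed that the channel SDE captures the MC statistics and that the subunit SDE does not. Bundling subunits into channels creates correlations on several time scales, and the subunit SDE loses the faster ones. They concluded that a valid model must describe the dynamics of the entire channel, while noting that a model closer to the HH equations would be desirable.

Later work has gone in three directions.

- The channel SDE has been made cheaper to simulate by factoring its diffusion matrix explicitly [4, 5] and by discarding noise sources [6]. Its state variables are all retained.
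- The quasistationary model of [3] and the effective model of Linaro *et al.* [7] add colored noise, fitted in voltage clamp, to the conductances. Such steady-state approximations can misestimate even the variance during a spike or a voltage step [4, 8].
- Güler has combined subunit noise with colored conductance noise [9], proposed two fluctuation variables per channel type [10], and eliminated variables for constant or slowly varying rates [11].

These studies leave open how much of the channel's state must be kept to reach a given accuracy when the voltage is arbitrary.

In this paper we answer that question, up to constant factors, for independent subunits in the limit of many channels. Section II defines a relative error and states the answer. Section III constructs the models, by pooling time scales with weights that follow the gating variables. Section IV proves the matching lower bound. Section V gives a seven-variable HH model and transfers its error bound to spike times.

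Several of our tools are classical. In voltage clamp, pooling is Gauss quadrature, or a truncation of Mori's continued fraction [12]. Its one-variable case is the single-process reduction considered in [7]. Relative error is a familiar criterion for reducing stationary linear systems [13], and bounding dimension by the rank of a past-future covariance is standard in realization theory [14]. Our contributions are an upper bound that does not depend on how fast the rates vary, and protocols on which its order is attained.

## II. Conductance models and a measure of their accuracy

### A. Markov Chain Ion Channel Model

A channel has $k_i\ge1$ subunits of type $i=1,\dots,q$, and it conducts when all of them are open. Subunits open and close independently, at rates $\alpha_i$ and $\beta_i$. The HH K⁺ channel has $k=4$, and the Na⁺ channel has $(k_1,k_2)=(3,1)$.

A *protocol* consists of positive, piecewise continuous rates on an interval $[0,T]$, together with initial open probabilities $n_i(0)\in(0,1)$. Subunits start independently. Any voltage waveform supplies such rates. The open probabilities satisfy

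$$
n_i'=\alpha_i(1-n_i)-\beta_i n_i, \tag{1}
$$

and the open fraction $f$ of $N$ channels has mean $\bar f=\prod_i n_i^{k_i}$.

For one subunit type, put $\Lambda(t)=\int_0^t(\alpha+\beta)$, $A=ne^{\Lambda}$ and $B=(1-n)e^{\Lambda}$. Then $A'=\alpha e^\Lambda$ and $B'=\beta e^\Lambda$. Define

$$
a=\frac{A'}{A}=\frac{\alpha}{n},\qquad b=\frac{B'}{B}=\frac{\beta}{1-n},\qquad \gamma=\frac{a+b}{2},\qquad x=\frac BA=\frac{1-n}{n}. \tag{2}
$$

A subunit that is open at time $s$ is open at time $t\ge s$ with probability $n(t)[1+B(s)/A(t)]$. The relative fluctuation $\eta=\sqrt N(f-\bar f)/\bar f$ therefore has covariance

$$
R(s,t)=\prod_{i=1}^q\Big(1+\frac{B_i(s)}{A_i(t)}\Big)^{k_i}-1,\qquad s\le t. \tag{3}
$$

For a single type, $R$ is a sum of $k$ *modes*,

$$
\binom kj\Big(\frac{B(s)}{A(t)}\Big)^j=\psi_j(s)\psi_j(t)\,e^{-j\int_s^t\gamma},\qquad \psi_j^2=\binom kj x^j,\quad 1\le j\le k. \tag{4}
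$$

In stationary voltage clamp $\gamma=\alpha+\beta$, and these are the time scales found in [3].

### B. SDE Conductance Models

By a *model with $d$ variables* we mean a system

$$
dX=F(t,X)\,dt+N^{-1/2}G(t,X)\,dW,\qquad f=H(t,X),\qquad X\in\mathbb R^d .
$$

The coefficients are smooth in $X$, piecewise continuous in $t$ and independent of $N$. They may depend on the protocol in any way, and $W$ may have any dimension. The noise-free solution $\bar X$ must give $H=\bar f$. The initial fluctuation $\sqrt N(X-\bar X)(0)$ must have a centered Gaussian limit independent of $W$. The channel, subunit and quasistationary models all have this form to leading order in $N$.

As $N\to\infty$, $\sqrt N(X-\bar X)$ converges to the solution $Z$ of the linearized SDE [15]. The relative fluctuation of $f$ converges to a linear readout $\tilde\eta=\chi^{\mathsf T}Z$, whose covariance we call $\tilde R$. If $\Phi$ is the propagator of the linearized equation, then

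$$
\tilde R(s,t)=\chi(t)^{\mathsf T}\,\Phi(t,t_0)\,\mathrm{Cov}\big(Z(t_0),\tilde\eta(s)\big),\qquad s\le t_0\le t. \tag{5}
$$

Any matrix of covariances between times before and after $t_0$ thus has rank at most $d$.

### C. Relative Error

A model has *error at most $\varepsilon$* on a protocol if

$$
(1-\varepsilon)\tilde R\preceq R\preceq(1+\varepsilon)\tilde R, \tag{6}
$$

where $\preceq$ means that the difference is a positive semidefinite kernel. In words, every linear statistic of the conductance has the correct variance up to a factor $1\pm\varepsilon$. For continuous kernels it suffices to compare $R[\phi]=\iint R(s,t)\phi(s)\phi(t)\,ds\,dt$ with $\tilde R[\phi]$ for continuous $\phi$.

Inequality (6) is preserved when kernels are added. By the Schur product theorem, it is also preserved under pointwise multiplication by a positive semidefinite kernel.

As an example, consider a subunit SDE for the K⁺ channel clamped at rest, where $x\approx2.148$. Whatever its constant noise amplitude, it has $\tilde R=\sigma^2e^{-(\alpha+\beta)|t-s|}$. Comparing short increments with long time averages gives

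$$
\frac{1+\varepsilon}{1-\varepsilon}\ge\frac{\sum_j j\psi_j^2}{\sum_j\psi_j^2/j}>6.5 .
$$

Its error on long recordings therefore exceeds $0.73$.

### D. The Distinction Between Voltage Clamp and Time-Dependent Voltage

The weights $\psi_j^2$ in Eqn. 4 are proportional to binomial probabilities. Most of the variance therefore lies in modes with comparable decay rates, which suggests that a few variables can represent them all.

In voltage clamp, a mode of a channel with several subunit types is described by one number, its decay rate $\sum_i j_i(\alpha_i+\beta_i)$. When the voltage varies, each type runs on its own clock, and a protocol can resolve the $q$ indices $j_i$ separately. The next two theorems make these observations precise.

Let $D(\mathbf k,\varepsilon)$ be the least $d$ such that every protocol admits a model with at most $d$ variables and error at most $\varepsilon$.

**Theorem 1.** *There are constants $c_q,C_q>0$ such that, for all $k_1,\dots,k_q\ge1$ and $0<\varepsilon\le1/3$,*

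$$
c_q\prod_{i=1}^q\min\Big\{k_i,\log\frac1\varepsilon\Big\}\le D(\mathbf k,\varepsilon)\le C_q\prod_{i=1}^q\min\Big\{k_i,\log\frac1\varepsilon\Big\}.
$$

*The upper bound is attained, for all protocols at once, by a single SDE whose coefficients depend only on its state and the present rates.*

Theorem 1 lets the rates vary independently. The exponent $q$ persists when one voltage controls them all.

**Theorem 2.** *Fix positive continuous rate functions on a voltage interval. Suppose that $\alpha_1(V),\dots,\alpha_q(V)$ are linearly independent functions, and likewise $\beta_1(V),\dots,\beta_q(V)$. There is a constant $C$ such that the following hold whenever $k_1=\dots=k_q=k$ and $\varepsilon=e^{-Ck}$.*

*(a) For some step waveform and some initial open probabilities, error at most $\varepsilon$ requires $(k+1)^q-1$ variables, as many as in the channel SDE.*

*(b) In stationary voltage clamp at any voltage, $O(k\log 2k)$ variables suffice.*

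The HH rates for $m$ and $h$ satisfy the hypothesis with $q=2$.

## III. Analysis of pooled SDE models

### A. Pooling a Set of Modes

Consider a finite set $J$ of modes with positive rates $a_j(t),b_j(t)$ and positive amplitudes satisfying $\psi_j'=\frac12(b_j-a_j)\psi_j$. Put $\Gamma=\mathrm{diag}\big(\frac12(a_j+b_j)\big)$. In this subsection and the next, $R$ denotes their total covariance,

$$
R(s,t)=\psi(t)^{\mathsf T}e^{-\int_s^t\Gamma}\psi(s),\qquad s\le t.
$$

The modes in Eqn. 4 have $a_j=ja$ and $b_j=jb$.

Let $U(t)$ be a continuous, piecewise $C^1$ matrix with orthonormal columns $u_0,\dots,u_{d-1}$, where $u_0=\psi/|\psi|$. The *pooled model* is

$$
dZ=-MZ\,dt+(M+M^{\mathsf T})^{1/2}dW,\qquad M=U^{\mathsf T}(\Gamma U+U'),\qquad \tilde\eta=|\psi|Z_0, \tag{7}
$$

with $Z(0)$ standard Gaussian. Since $U^{\mathsf T}U'$ is antisymmetric, $M^{\mathsf T}=U^{\mathsf T}(\Gamma U-U')$, and $M+M^{\mathsf T}=2U^{\mathsf T}\Gamma U$ is positive definite. The covariance of $Z(t)$ remains the identity, so the variance $\tilde R(t,t)$ is exact.

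Fix a continuous $\phi$ and put $Q=\frac12\tilde R[\phi]$. With $e_0$ the first coordinate vector, let $c$ and $c^*$ solve

$$
\begin{aligned}
c'+Mc&=|\psi|\phi\,e_0,& c(0)&=0,\\
-{c^*}'+M^{\mathsf T}c^*&=|\psi|\phi\,e_0,& c^*(T)&=0.
\end{aligned} \tag{8}
$$

With $\Pi=I-UU^{\mathsf T}$, define the residuals

$$
r=-\Pi(\Gamma U+U')c,\qquad r^*=-\Pi(\Gamma U-U')c^*.
$$

**Lemma 1.** *Both $\int c^{\mathsf T}Mc$ and $\int {c^*}^{\mathsf T}Mc^*$ are at most $Q$. Moreover,*

$$
\tfrac12R[\phi]-Q=\iint_{s<t}r^*(t)^{\mathsf T}e^{-\int_s^t\Gamma}\,r(s)\,ds\,dt, \tag{9}
$$

$$
\big|\tfrac12R[\phi]-Q\big|^2\le\Big(\int\sum_j\frac{r_j^2}{b_j}\Big)\Big(\int\sum_j\frac{(r_j^*)^2}{a_j}\Big). \tag{10}
$$

*Proof.* Variation of constants gives $Q=\int|\psi|\phi\,c_0=\int|\psi|\phi\,c_0^*$. Multiplying Eqn. 8 by $c$ gives $Q=\frac12|c(T)|^2+\int c^{\mathsf T}Mc$. The argument for $c^*$ is the same.

Let $\mathcal G$ be the causal inverse of $\partial_t+\Gamma$ on $L^2[0,T]$, and let $\mathcal G^*$ be its adjoint. Equation 8 gives

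$$
\psi\phi=(\partial_t+\Gamma)Uc+r=(-\partial_t+\Gamma)Uc^*+r^*.
$$

Hence $\mathcal G\psi\phi=Uc+\mathcal Gr$ and $\mathcal G^*\psi\phi=Uc^*+\mathcal G^*r^*$, so

$$
\tfrac12R[\phi]=\langle\psi\phi,\mathcal G\psi\phi\rangle=Q+\langle Uc^*+\mathcal G^*r^*,r\rangle .
$$

Since $U^{\mathsf T}r=0$, this is Eqn. 9.

The $j$th term of the integrand in Eqn. 9 factors as

$$
\Big[r_j(s)\sqrt{\tfrac{a_j(t)}{b_j(s)}}\,e^{-\frac12\int_s^ta_j}\Big]\Big[r_j^*(t)\sqrt{\tfrac{b_j(s)}{a_j(t)}}\,e^{-\frac12\int_s^tb_j}\Big].
$$

Equation 10 follows from the Cauchy-Schwarz inequality, because $\int_s^Ta_j(t)e^{-\int_s^ta_j}dt\le1$ and $\int_0^tb_j(s)e^{-\int_s^tb_j}ds\le1$. ∎

Neither the duration $T$ nor any derivative of the rates enters this estimate.

### B. One Subunit Type

Now let $J$ be a finite set of positive numbers with least element $j_0$ and more than $d$ elements. Suppose that $a_j=ja$ and $b_j=jb$, and put $\gamma=(a+b)/2$. Write $\mathrm E$ for the average over $J$ with weights $\psi_j^2/|\psi|^2$ at the present time.

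Let $p_0,\dots,p_d$ be the orthonormal polynomials for these weights, with recurrence

$$
jp_l=\rho_{l+1}p_{l+1}+\mu_lp_l+\rho_lp_{l-1}.
$$

We choose $(u_l)_j=\psi_jp_l(j)/|\psi|$. Differentiating the coefficients of a polynomial does not raise its degree. Therefore $u_l'=\frac12(b-a)\rho_{l+1}u_{l+1}$ modulo the span of $u_0,\dots,u_l$. It follows that $M$ is tridiagonal, with

$$
M_{ll}=\gamma\mu_l,\qquad M_{l,l-1}=b\rho_l,\qquad M_{l-1,l}=a\rho_l,
$$

and that

$$
r=-b\rho_d\,c_{d-1}u_d,\qquad r^*=-a\rho_d\,c^*_{d-1}u_d. \tag{11}
$$

For $d=1$ the model is a single Ornstein-Uhlenbeck (OU) process with rate $\gamma\,\mathrm E[j]$.

**Lemma 2.** *(a) For $d=1$ the error is at most $2\sup_t\kappa$, where $\kappa=\mathrm E[j]\,\mathrm E[1/j]-1$.*

*(b) Suppose there are $\omega>0$ and a continuous $j_*(t)\ge j_0$ such that, at all times and for every nonzero polynomial $p$ of degree at most $d$,*

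$$
j_*\le\frac{\mathrm E[jp^2]}{\mathrm E[p^2]}\le j_*+\omega\sqrt{j_0j_*}. \tag{12}
$$

*Then the error is at most $\frac{\omega^2}{2}\big(\frac{\omega^2}{1+\omega^2}\big)^{d-1}$.*

*Proof.* (a) We have $\rho_1p_1=j-\mu_0$ and $\mathrm E[(j-\mu_0)^2/j]=\mu_0\kappa$. Since $b\le2\gamma$, the first factor in Eqn. 10 is

$$
\int b\,\mu_0\,\kappa\,c_0^2\le2Q\sup_t\kappa .
$$

The second factor obeys the same bound because $a\le2\gamma$.

(b) An off-diagonal entry of a symmetric matrix is at most half the width of its spectrum. Equation 12 therefore gives $\rho_l\le\frac\omega2\sqrt{j_0j_*}\le\frac\omega2j_*$ for $1\le l\le d$. Define

$$
\mathcal E_l=\int\gamma j_*\sum_{i\ge l}c_i^2 .
$$

Lemma 1 gives $\mathcal E_0\le Q$. For $1\le l\le d-1$, multiply row $i$ of Eqn. 8 by $c_i$, sum over $i\ge l$ and integrate. These rows have no source term, and the boundary term is nonnegative. Hence

$$
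\mathcal E_l\le\int b\rho_l|c_{l-1}c_l|\le\omega\sqrt{(\mathcal E_{l-1}-\mathcal E_l)\,\mathcal E_l},
$$

which gives $\mathcal E_l\le\frac{\omega^2}{1+\omega^2}\mathcal E_{l-1}$. This is the usual energy argument for exponential decay away from a source.

By Eqn. 11 and the bound $\mathrm E[p_d^2/j]\le1/j_0$, the first factor in Eqn. 10 is at most $\frac{\omega^2}2\mathcal E_{d-1}$. The same argument, with $c^*$ and $a$ in place of $c$ and $b$, bounds the second factor. ∎

### C. The Upper Bound in Theorem 1

Fix $d\ge1$ and consider one subunit type. If $k\le2d$, we give each mode its own OU process. Otherwise we do so for the modes $j\le d$, and we pool $J=\{d+1,\dots,k\}$ into $d$ further variables.

Appendix A verifies Eqn. 12 for this set with $\omega=14$, for every $k$ and $n$. Thus $\min\{k,2d\}$ noise variables give error at most

$$
\delta=98\,(196/197)^{d-1}.
$$

For several types, let $R_i$ be the covariance for type $i$ alone and $\tilde R_i$ its approximation. Equation 3 reads

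$$
R=\sum_{\emptyset\ne I\subseteq\{1,\dots,q\}}\ \prod_{i\in I}R_i .
$$

Define $\tilde R$ by replacing each $R_i$ with $\tilde R_i$. The Schur product theorem gives $(1-\delta)^q\tilde R\preceq R\preceq(1+\delta)^q\tilde R$.

A product $\tilde R_1\tilde R_2$ is realized by the SDE in Eqn. 7 with drift matrix $M_1\otimes I+I\otimes M_2$ and readout $\chi_1\otimes\chi_2$. Sums are realized by independent blocks. Let $M$ and $\chi$ be the resulting drift matrix and readout. The full model consists of Eqn. 1 and

$$
dY=-MY\,dt+N^{-1/2}(M+M^{\mathsf T})^{1/2}dW,\qquad f=\bar f\,(1+\chi^{\mathsf T}Y),
$$

with $\sqrt N\,Y(0)$ standard Gaussian. Both $M$ and $\chi$ are functions of the present rates and gating variables.

This model has $q-1+\prod_i(1+\min\{k_i,2d\})$ variables. Its error is at most $\varepsilon$ once $\delta\le\varepsilon/2q$, which holds with $d=O(\log(q/\varepsilon))$. This proves the upper bound. ∎

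### D. Voltage Clamp

In stationary voltage clamp, $R$ is a positive combination of exponentials with rates $\sum_ij_i\lambda_i$, where $\lambda_i=\alpha_i+\beta_i$. Put $k_{\rm tot}=\sum_ik_i$. Each rate lies in $[\lambda_i,k_{\rm tot}\lambda_i]$, where $i$ is the fastest type with $j_i>0$.

The rates therefore fall into at most $q(1+\log_2k_{\rm tot})$ groups, each spanning a factor of at most two. A group with at most $d$ distinct rates is represented exactly. To any other group we apply Lemma 2(b), taking $J$ to be its set of rates, $a=b=1$, $j_*=j_0$ and $\omega=1$. The error is at most $2^{-d}$.

Hence $q(1+\log_2k_{\rm tot})\lceil\log_2(1/\varepsilon)\rceil$ variables suffice. This proves Theorem 2(b). ∎

## IV. Lower bound on the number of variables

Fix a time $t_0$. For $s\le t_0\le t$, Eqn. 3 can be written as

$$
1+R(s,t)=\sum_{\mathbf j\le\mathbf k}w_{\mathbf j}\,\xi(s)^{\mathbf j}\,\hat\xi(t)^{\mathbf j},\qquad w_{\mathbf j}=\prod_i\binom{k_i}{j_i}x_i(t_0)^{j_i}, \tag{13}
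$$

where $\xi_i(s)=B_i(s)/B_i(t_0)$ and $\hat\xi_i(t)=A_i(t_0)/A_i(t)$. By Eqn. 5, we need to show that this kernel is far from having low rank.

The difficulty is that one protocol samples the monomials $\xi^{\mathbf j}$ only along a curve that is monotone in every coordinate. A polynomial with large coefficients can be very small along such a curve. We need a curve on which this cannot happen.

### A. A Monotone Set That Controls Polynomials

The following construction is in the spirit of the non-pluripolar curves of Diederich and Fornæss [16]. Write $\|p\|$ for the Euclidean norm of the coefficients of a polynomial.

**Lemma 3.** *Let $\mathcal C\subseteq(0,\infty)^q$ be a nonempty open convex cone, and let $\delta_0>0$. There is a constant $C$ with the following property. For every integer $\ell\ge1$ there are at most $e^{C\ell}$ points $\xi^{(0)}=(1,\dots,1),\xi^{(1)},\dots$, all within $\delta_0$ of $\xi^{(0)}$, such that $\xi^{(\nu-1)}-\xi^{(\nu)}\in\mathcal C$ and*

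$$
\sum_\nu p(\xi^{(\nu)})^2\ge e^{-C\ell}\|p\|^2
$$

*for every real polynomial $p$ of total degree at most $q\ell$.*

*Proof.* Put $\zeta=2^{-q-1}$, and choose $L$ with $q\ell<2^L\le2q\ell$. Consider the finite Cantor set

$$
E=\Big\{\sum_{l=1}^Le_l\zeta^l:\ e_l\in\{0,1\}\Big\}
$$

and the linear functional $\sigma(y)=\sum_i2^{i-1}y_i$.

*Ordering the grid $E^q$.* Suppose that $y,y'\in E^q$ first differ at digit $l$. Then

$$
|\sigma(y-y')|\ge\zeta^l-\frac{(2^q-1)\zeta^{l+1}}{1-\zeta}=\frac{\zeta^l}{2(1-\zeta)}\ge\frac12\|y-y'\|_\infty .
$$

Choose $v\in\mathcal C$ so long that $v+z\in\mathcal C$ whenever $\|z\|_\infty\le2$. Put $\Theta y=y+\sigma(y)v$. This map is invertible, since its determinant is $1+\sigma(v)$. The last inequality shows that $\Theta(y-y')\in\mathcal C$ whenever $\sigma(y)>\sigma(y')$.

List $E^q$ by increasing $\sigma$, starting at $0$, and take the points $\xi^{(0)}-\delta\,\Theta y$. They lie within $\delta_0$ of $\xi^{(0)}$ for some $\delta>0$ independent of $\ell$.

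*Interpolation.* Given a node of $E$, exactly $2^{L-l}$ other nodes first differ from it at digit $l$. Each of these is at distance at least $\zeta^{l+1}$. Since $\sum_{l\ge1}(l+1)2^{-l}=3$, the product of its distances to all other nodes is at least $\zeta^{3\cdot2^L}$. The Lagrange basis polynomials of $E$ are therefore bounded by $e^{O(\ell)}$ on any fixed complex disc.

The polynomial $y\mapsto p(\xi^{(0)}-\delta\,\Theta y)$ has degree less than $2^L$ in each variable, so it equals its tensor-product interpolant on $E^q$. The complex unit torus in $\xi$ corresponds to a bounded set of $y$ that does not depend on $\ell$. Hence $|p|\le e^{O(\ell)}\max_\nu|p(\xi^{(\nu)})|$ on that torus, and Parseval's identity gives the same bound for $\|p\|$. The number of points is at most $(2q\ell)^q$. ∎

### B. The Lower Bound in Theorem 1

Fix $\ell\ge1$, and put $\ell_i=\min\{k_i,\ell\}$ and $S=\prod_i(\ell_i+1)$. Take the points of Lemma 3 for $\mathcal C=(0,\infty)^q$ and $\delta_0=1/2$.

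*The protocol.* We hold the open probabilities at $n_i=k_i/(k_i+\ell_i)$ and vary only the speeds:

$$
\alpha_i=n_i\lambda_i(t),\qquad \beta_i=(1-n_i)\lambda_i(t).
$$

Let $t_0$ be the index of the last point, and let $T=2t_0$. For $\nu-1<|t-t_0|\le\nu$, set

$$
\lambda_i(t)=\log\big(\xi_i^{(\nu-1)}/\xi_i^{(\nu)}\big)>0 .
$$

Then $\xi(t_0-\nu)=\hat\xi(t_0+\nu)=\xi^{(\nu)}$.

*The MC covariance.* Here $x_i=\ell_i/k_i$. For $1\le j\le\ell_i$ we have $\binom{k_i}{j}x_i^j\ge(\ell_i/j)^j\ge1$. So $w_{\mathbf j}\ge1$ for the $S$ indices that satisfy $j_i\le\ell_i$ for all $i$.

Let $\mathsf V$ be the matrix of the corresponding $S$ monomials evaluated at the points. By Eqn. 13,

$$
\mathsf H:=\big[1+R(t_0-\nu,t_0+\nu')\big]_{\nu,\nu'}\succeq\mathsf V\mathsf V^{\mathsf T}.
$$

By Lemma 3, the $S$th singular value of $\mathsf H$ is at least $e^{-C\ell}$. Also $R(t,t)\le\prod_i(1+x_i)^{k_i}\le e^{q\ell}$ at all times.

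*Comparison with a model.* Suppose that a model has fewer than $S-1$ variables and error at most $\varepsilon\le1/2$. By Eqn. 5, the matrix $\tilde{\mathsf H}$ built from $1+\tilde R$ has rank less than $S$. Polarizing Eqn. 6 gives

$$
|R(s,t)-\tilde R(s,t)|\le\tfrac\varepsilon2\big[\tilde R(s,s)+\tilde R(t,t)\big]\le2\varepsilon e^{q\ell}.
$$

The matrices have at most $e^{C\ell}$ rows, so

$$
e^{-C\ell}\le\|\mathsf H-\tilde{\mathsf H}\|\le2\varepsilon\,e^{(C+q)\ell}. \tag{14}
$$

Hence $\varepsilon>e^{-C'\ell}$ for a constant $C'$ depending only on $q$.

Given $\varepsilon$, take $\ell=\lfloor\log(1/\varepsilon)/C'\rfloor$. If $\ell\ge1$, we conclude that $D(\mathbf k,\varepsilon)\ge S-1\ge\prod_i\ell_i$, which is the required bound. If $\ell=0$, then $\log(1/\varepsilon)<C'$ and the trivial bound $D\ge1$ suffices. This completes the proof of Theorem 1. ∎

Appendix B produces such protocols from a single voltage and proves Theorem 2(a).

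## V. A seven-variable Hodgkin-Huxley model

### A. The Model

The constants in Theorem 1 are too large to be useful for four subunits. Pooling into single variables, however, already gives small errors. We use the standard HH rates and parameters [1], with rest at $0$ mV, $E_{\rm K}=-12$ mV and time in ms.

For a gating variable $z\in\{m,h,n\}$, define

$$
\gamma_z=\frac12\Big(\frac{\alpha_z}{z}+\frac{\beta_z}{1-z}\Big),
$$

$$
P_k(z)=1-z^k-kz^{k-1}(1-z),\qquad \bar\jmath_k(z)=\frac{k(1-z)(1-z^{k-1})}{P_k(z)}.
$$

For a binomial variable $j$ with parameters $(k,1-z)$, $P_k$ is the probability that $j\ge2$, and $\bar\jmath_k$ is the mean of $j$ given that event. The model is

$$
\begin{aligned}
C_{\rm m}V'&=-\bar g_{\rm Na}f_{\rm Na}(V-E_{\rm Na})-\bar g_{\rm K}f_{\rm K}(V-E_{\rm K})-g_{\rm L}(V-E_{\rm L})+I,\\
f_{\rm K}&=n^4+n^2\sqrt{P_4(n)}\;Y_1,\\
f_{\rm Na}&=m^3h+\sqrt{3m^5(1-m)h(1-h)}\;Y_2+\sqrt{m^3h\,P_3(m)}\;Y_3,\\
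dz&=[\alpha_z(1-z)-\beta_zz]\,dt+\sqrt{[\alpha_z(1-z)+\beta_zz]/N_z}\;dW_z,\\
dY_i&=-\theta_iY_i\,dt+\sqrt{2\theta_i/N_i}\;dW_i,
\end{aligned} \tag{15}
$$

with decay rates

$$
\theta_1=\bar\jmath_4(n)\gamma_n,\qquad\theta_2=\gamma_m+\gamma_h,\qquad\theta_3=\bar\jmath_3(m)\gamma_m+(1-h)\gamma_h .
$$

The population sizes are $N_n=4N_{\rm K}$, $N_m=3N_{\rm Na}$, $N_1=N_{\rm K}$ and $N_h=N_2=N_3=N_{\rm Na}$. The six Brownian motions are independent, so no matrix square root is needed.

The initial fluctuations are independent centered Gaussians, with variances $z(1-z)/N_z$ and $1/N_i$. The treatment of the boundaries $z=0,1$ does not affect the limits below.

**Theorem 3.** *(a) Under every prescribed voltage waveform with $V\ge E_{\rm K}$, both conductances in Eqn. 15 have error at most $0.14$.*

*(b) Let the voltage evolve freely under a continuous current $I(t)$ on $[0,T]$, and suppose that the deterministic HH solution satisfies $V\ge E_{\rm K}$. Start the MC model and Eqn. 15 with the same voltage and open probabilities. Let $N_{\rm K},N_{\rm Na}\to\infty$ in a fixed ratio. Consider finitely many voltages at fixed times, together with spike times at which the deterministic solution crosses a threshold with nonzero slope in $(0,T)$. Their rescaled fluctuations have Gaussian limits in both models, and the limiting covariance matrices satisfy*

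$$
0.86\,\Sigma_{\rm SDE}\preceq\Sigma_{\rm MC}\preceq1.14\,\Sigma_{\rm SDE}.
$$

In particular, the limiting MC standard deviation of any such spike time or interspike interval is between $0.927$ and $1.068$ times that of the model. The voltage condition holds whenever $V(0)\ge E_{\rm K}$ and $I\ge-6.7\ \mu\mathrm A/\mathrm{cm}^2$.

We prove (a) in the next two subsections. Appendix C deduces (b).

### B. K⁺ Channel

The noise in $n$ is that of $4N_{\rm K}$ independent subunits. It contributes $16\cdot\frac14B(s)/A(t)$ to $\tilde R$, which is exactly mode $1$. The variable $Y_1$ pools modes $2,3,4$, whose weights are proportional to $6,4x,x^2$.

For normalized weights $w_j$ we have $\kappa=\sum_{i<j}w_iw_j(i-j)^2/(ij)$. Here this gives

$$
\kappa=\frac{4x+3x^2+x^3/3}{(6+4x+x^2)^2}.
$$

With $y=x-2\ge-2$, the inequality $\kappa\le0.07$ is equivalent to

$$
4+48y+y^2(600+236y+21y^2)\ge0.
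$$

The bracket is at least $212$, and $48^2<4\cdot4\cdot212$, so the inequality holds. Lemma 2(a) gives error at most $0.14$.

### C. Na⁺ Channel

Let $R_1$ be the first $m$ mode, $R_{23}$ the sum of the other two, and $R_h$ the single $h$ mode. Then

$$
R=R_1+R_h+R_1R_h+R_{23}(1+R_h).
$$

The variables $m$, $h$ and $Y_2$ reproduce the first three terms exactly. We reduce the last term in two steps.

First we pool modes $2$ and $3$ into $\tilde R_{23}$. Here $\kappa=w_2w_3/6\le1/24$, so the error is at most $1/12$. This bound survives multiplication by $1+R_h$.

The kernel $\tilde R_{23}(1+R_h)$ consists of two modes $l=0,1$, with rates $a_l=\bar\jmath_3a_m+la_h$ and $b_l=\bar\jmath_3b_m+lb_h$. Pooling them with $U=(\sqrt h,\sqrt{1-h})^{\mathsf T}$ gives $Y_3$. With $u^\perp=(-\sqrt{1-h},\sqrt h)^{\mathsf T}$, the residuals are

$$
r=-\beta_h\sqrt{\tfrac h{1-h}}\;c\,u^\perp,\qquad r^*=-\alpha_h\sqrt{\tfrac{1-h}h}\;c^*u^\perp .
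$$

Since $e^{-\int_s^t\gamma_h}=\sqrt{A_h(s)B_h(s)/[A_h(t)B_h(t)]}$, the integrand of Eqn. 9 equals

$$
c(s)\,c^*(t)\,\beta_h(s)\,\alpha_h(t)\sqrt{\frac{h(s)}{h(t)}}\;e^{-\int_s^t\bar\jmath_3\gamma_m}\Big[1-h(t)+h(t)\frac{A_h(s)}{A_h(t)}\Big].
$$

The bracket lies in $[0,1]$ because $A_h$ is increasing. The other factors are bounded as follows.

- For $V\ge-12$, we have $\alpha_h=0.07e^{-V/20}\le0.128$.
- We have $\beta_h=1/(e^{(30-V)/10}+1)<1$. Hence $h'\ge-h$ and $h(s)/h(t)\le e^{t-s}$.
- With $u=(25-V)/10$, we have $\alpha_m=u/(e^u-1)\ge1-u/2$. By convexity, $\beta_m=4e^{-V/18}\ge0.9-(V-V_0)/20$, where $V_0=18\log(40/9)>26.8$. Thus $\bar\jmath_3\gamma_m\ge2\gamma_m\ge\alpha_m+\beta_m\ge1.99$.

The integrand is therefore at most $0.128\,e^{-1.49(t-s)}|c(s)c^*(t)|$ in absolute value. By Lemma 1, $\int c^2$ and $\int(c^*)^2$ are at most $Q/1.99$. Young's inequality then bounds the error of this step by

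$$
\frac{0.128}{1.49\times1.99}<0.044 .
$$

Finally, $\frac{13}{12}\times1.044<1.14$ and $\frac{11}{12}\times0.956>0.86$. This proves Theorem 3(a). ∎

## VI. Discussion

Goldwyn *et al.* [3] traced the failure of subunit SDEs to the time scales created by bundling subunits into channels. Our results measure the cost of those time scales. Additional subunits of an existing type cost little: at fixed accuracy, the number of variables stays bounded however many there are. Each additional *type* with many subunits raises the power of $\log(1/\varepsilon)$ by one. Theorem 2 shows that stationary voltage clamp does not reveal this second cost.

For the HH neuron, three OU processes added to the subunit SDE bring the error from above $0.73$ down to at most $0.14$. The essential change from the quasistationary models is that both the amplitudes and the decay rates follow the gating variables. In particular, the rate $\gamma$ of Eqn. 2 replaces its equilibrium value $\alpha+\beta$.

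The results have several limitations. They concern Gaussian fluctuations in the limit of many channels. They give no bound for rare, noise-induced spikes or for a particular small membrane area, and we have not tested Eqn. 15 by simulation. The upper bounds rely on independent subunits. The lower bounds cover the small-noise models of Section II B, and their protocols are designed to be difficult rather than physiological. We have not determined the best constants in Theorem 1 or how they grow with $q$.

## Appendix A: Verification of Eqn. 12 for binomial weights

Let $k\ge2d+1$, $j_0=d+1$ and $\pi=1-n$. The weights on $J=\{j_0,\dots,k\}$ are those of $\mathrm{Bin}(k,\pi)$ conditioned on $j\ge j_0$. Define $y\ge0$ by $k\pi=j_0y^2$.

The orthonormal polynomials of $\mathrm{Bin}(k',\pi)$ are the Krawtchouk polynomials. Their recurrence coefficients are [17, Sec. 9.11]

$$
\mu_l=k'\pi+l(1-2\pi),\qquad\rho_l^2=l(k'-l+1)\pi(1-\pi).
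$$

Let $d\le k'\le k$, and let $p\ne0$ have degree at most $d$. By Gershgorin's theorem, the mean of $\mathrm{Bin}(k',\pi)$ reweighted by $p^2$ differs from $k'\pi$ by at most

$$
d+2\sqrt{dk'\pi}\le j_0(1+2y).
$$

Reweighting a distribution by a nondecreasing function cannot lower its mean, and reweighting by a nonincreasing function cannot raise it. This is the principle behind Markov's theorem on the zeros of orthogonal polynomials. We apply it twice.

First, our weights are those of $\mathrm{Bin}(k,\pi)$ reweighted by the indicator of $j\ge j_0$. Hence

$$
\frac{\mathrm E[jp^2]}{\mathrm E[p^2]}\ge j_*:=j_0\max\{1,\;y^2-2y-1\}.
$$

Second, $\binom kj\binom j{j_0}=\binom k{j_0}\binom{k-j_0}{j-j_0}$. So our weights are also those of $j_0+\mathrm{Bin}(k-j_0,\pi)$ reweighted by the decreasing function $1/\binom j{j_0}$. Hence

$$
\frac{\mathrm E[jp^2]}{\mathrm E[p^2]}\le j_0(y^2+2y+2).
$$

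Divide the gap between these two bounds by $\sqrt{j_0j_*}$. For $y\le1+\sqrt3$ the result is $(y+1)^2$. For larger $y$ it is $(4y+3)/\sqrt{y^2-2y-1}$, which is decreasing. Its maximum is therefore $7+4\sqrt3<14$. ∎

## Appendix B: Protocols generated by a single voltage

We prove Theorem 2(a). Constants here may depend on the rate functions but not on $k$. Set $n_i(t_0)=1/2$, so that every $w_{\mathbf j}$ in Eqn. 13 is at least one.

*The past.* By linear independence, there are voltages $V_1,\dots,V_q$ for which the matrix $[\beta_i(V_l)]$ is invertible. For the moment, allow mixed rates $\sum_l\vartheta_l(t)\alpha_i(V_l)$ and $\sum_l\vartheta_l(t)\beta_i(V_l)$ with $\vartheta_l>0$. Then

$$
\xi'=\mathsf B(\xi,n)\,\vartheta,\qquad\mathsf B_{il}=\frac{\xi_i\,\beta_i(V_l)}{1-n_i}.
$$

Evaluate $\mathsf B\,(1,\dots,1)^{\mathsf T}$ at the base point $\xi_i=1$, $n_i=1/2$, and let $\mathcal C$ be a narrow open convex cone around this vector. By continuity, for $(\xi,n)$ in a small neighborhood of the base point and all $v\in\mathcal C$, the vector $\mathsf B^{-1}v$ is positive and has size $O(|v|)$. We take $n_i\in[1/3,2/3]$ on this neighborhood.

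Apply Lemma 3 with this cone and $\ell=k$. Going backward from $t_0$, let $\xi$ follow the polygon through the points, and solve Eqn. 1 with $\vartheta=\mathsf B^{-1}\xi'$. The polygon is monotone, so its length is at most $q\delta_0$. Thus $n$ moves by $O(\delta_0)$, and the solution stays in the neighborhood for a fixed small $\delta_0$.

*The future.* The same construction applies forward in time, since $-\hat\xi_i'=\hat\xi_i\alpha_i/n_i$. It uses voltages at which the matrix $[\alpha_i(V_l)]$ is invertible.

*The covariance.* At the sample times, Eqn. 13 gives $\mathsf H=\mathsf V\,\mathrm{diag}(w)\,\hat{\mathsf V}^{\mathsf T}$. The monomial matrices $\mathsf V$ and $\hat{\mathsf V}$ have $S=(k+1)^q$ columns, and by Lemma 3 their $S$th singular values are at least $e^{-O(k)}$. The same is therefore true of $\mathsf H$. Also $R(t,t)\le3^{qk}$.

*Removing the mixture.* A change of time makes $\sum_l\vartheta_l=1$ and leaves $\mathsf H$ unchanged. Now cycle rapidly through the voltages $V_l$, spending a fraction $\vartheta_l$ of each cycle at $V_l$.

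As the cycles shorten, the rates remain bounded and their time integrals converge uniformly. Hence $\Lambda$, $A$, $B$ and $R$ converge uniformly. For some step waveform, the two bounds above therefore hold up to a factor of two. The comparison leading to Eqn. 14 now shows that a model with fewer than $S-1$ variables has error greater than $e^{-Ck}$, for a suitable $C$. ∎

## Appendix C: Freely evolving voltage

We deduce Theorem 3(b) from part (a). The Gaussian limit of the MC neuron is due to Pakdaman, Thieullen and Wainrib [18]. We recall the argument because our initial channel states are random and our current depends on time.

Put $N=N_{\rm K}$, and let $X^N$ collect the voltage and the channel occupancies. This vector stays in a compact set on $[0,T]$. It satisfies the deterministic equations plus a martingale with jumps of size $O(1/N)$ and predictable covariance $N^{-1}\int\mathsf D(X^N)\,dt$, where $\mathsf D$ is continuous.

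Gronwall's inequality gives $\sup_t|X^N-\bar X|=O_P(N^{-1/2})$. The martingale central limit theorem [19, Thm. 7.1.4], applied conditionally on the initial state, shows that the rescaled martingale has a Gaussian limit independent of the initial fluctuation. Taylor expansion then shows that $\sqrt N(X^N-\bar X)$ converges to the solution of the linearized equations driven by this limit.

By linearity, the limiting fluctuation of each open fraction is a sum of two terms.

1. The first is the fluctuation under the prescribed waveform $\bar V(t)$. It is a fixed multiple of $\bar f\eta$, where $\eta$ is Gaussian with covariance $R$. These terms are independent for the two channel types.
2. The second is the linear response of the master equation to the voltage fluctuation $Z_V$. The mean open fractions equal $n^4$ and $m^3h$ for *every* waveform, so this is the linear response of the classical HH equations.

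Thus $Z_V$ solves the linearized HH equations forced by $\eta_{\rm K}$ and $\eta_{\rm Na}$. Consequently

$$
Z_V(t)=\int_0^t\phi_{\rm K}(t,s)\eta_{\rm K}(s)\,ds+\int_0^t\phi_{\rm Na}(t,s)\eta_{\rm Na}(s)\,ds,
$$

with deterministic kernels $\phi_{\rm K}$ and $\phi_{\rm Na}$.

The noise-free solution of Eqn. 15 is the same HH solution, with $Y=0$. Linearizing around it gives the same formula with the same kernels, but with $\tilde\eta$ in place of $\eta$.

In both models the derivative of the voltage converges uniformly, in probability, to $\bar V'$. Near a deterministic crossing time $\tau$ with $\bar V'(\tau)\ne0$, there is therefore exactly one crossing $\tau^N$, with probability tending to one. Jointly with the voltage fluctuations,

$$
\sqrt N(\tau^N-\tau)\to-Z_V(\tau)/\bar V'(\tau).
$$

Every linear combination of the limiting voltages and spike times is thus a linear statistic of $\eta_{\rm K}$ plus an independent linear statistic of $\eta_{\rm Na}$. Applying part (a) to each term proves part (b). ∎
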